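\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Hidden Convexity of the Auxiliary-variable Problem\\ in Risk-sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning with a convex scoring function splits into an inner control problem and an outer minimization over a scalar auxiliary variable. The outer objective is an infimum of convex functions and need not be convex. We ask how much convexity is lost. For every Lipschitz convex score of the forecast error, including that of Expected Shortfall, we prove that the outer objective lies within $O(D)$ of a convex function, whatever the horizon $T$. Here $D$ generalizes the diameter of the Markov decision process, which need not be convex or continuous. A similar bound holds for quadratic scores. For mean-variance utility with risk aversion $O(1/\sqrt{DT})$, alternating minimization then comes within $O(D)$ of the global optimum from every initial policy. For Expected Shortfall, we determine how widely the auxiliary variable must be explored: a point that is optimal within a radius of order $D^{3/4}T^{1/4}$ is globally optimal, and this order is sharp.

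\medskip
\noindent\textbf{Keywords}: Risk-sensitive reinforcement learning, convex scoring function, augmented state, approximate convexity, alternating minimization, Expected Shortfall
\end{abstract}

\section{Introduction}

Risk-sensitive reinforcement learning (RL) evaluates the total cost $Y$ of a Markov decision process (MDP) by a risk measure. Many risk measures are minimal expected scores, as in the formula of \citet{RU} for Expected Shortfall (ES). \citet{HLY} develop RL for this class through the two-stage problem
\begin{equation}\label{eq:two}
\inf_{\upsilon\in\R}H(\upsilon),\qquad H(\upsilon)=h\Big(\inf_{\pi}\E_\pi[f(Y,\upsilon)],\upsilon\Big),
\end{equation}
where $f$ is convex in the auxiliary variable $\upsilon$ and $h$ is a transform. The inner problem is solved by adding the accumulated cost to the state; see also \citet{BO}, \citet{WLKS} and \citet{CL}. The outer problem is treated by local methods: gradient steps, alternating minimization, and Gaussian sampling around the current $\upsilon$ with decreasing variance.

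For a fixed policy, the expected score is convex in $\upsilon$. After optimization over policies, \citet{HLY} retain only continuity, and their global convergence theorem assumes two inequalities of the type of \citet{CT} for all policies. This suggests a question: \emph{how much of the convexity of the scoring function survives policy optimization, and is it enough for local search?}

The closest earlier results either assume convexity or give local guarantees. \citet{MY} prove, in continuous time, that the outer objective is convex if the score is pathwise jointly convex in the control and in $\upsilon$. Without that assumption, they claim only a local minimizer. \citet{XY} show that alternating minimization for mean-variance MDPs reaches a local optimum, and give a sufficient condition for global optimality that covers portfolio selection. \citet{WLKS} note that the outer problem is non-convex and use a grid. Exact mean-variance optimization is NP-hard \citep{MT}. We are not aware of an earlier horizon-free bound on the non-convexity of $H$ for MDPs without convex structure. We assume only that the agent can recover from a change of state at a cost of order $D$, as it can in a communicating MDP of diameter $D$.

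Firstly, we prove that $H$ is within $O(D)$ of its convex envelope for Lipschitz convex scores of $y-\upsilon$. For quadratic scores, the same holds on the square-root scale (Theorem~\ref{thm:convex}). The bounds do not involve the horizon or the numbers of states and actions.

Secondly, for mean-ES and mean-variance objectives, we show that $H$ grows quadratically near its minimizers, up to an error $O(D)$ (Theorem~\ref{thm:growth}). This gives a rate for the selection of $\upsilon$, which is qualitative in \citet[Theorem~3]{HLY}.

Thirdly, we obtain global guarantees for local methods. For mean-variance utility with risk aversion $O(1/\sqrt{DT})$, alternating minimization ends within $O(D)$ of the optimum (Theorem~\ref{thm:alt}). For ES, a point that is optimal within a radius $\sigma\gtrsim D$ is suboptimal by $O(D^{5/2}T^{1/2}/\sigma^2)$, and it is exactly optimal once $\sigma$ is a large multiple of $D^{3/4}T^{1/4}$ (Theorem~\ref{thm:local}).

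Finally, we construct MDPs that match the ES bounds in $D$, $T$ and $\sigma$ simultaneously (Theorem~\ref{thm:lower}). We also show that approximate convexity fails for policies that ignore the accumulated cost, and for the entropic Value-at-Risk (EVaR).

Our method adapts the classical principle that one-dimensional diffusion creates no new sign changes \citep{Sturm,Karlin,Angenent}. Its use for preserving convexity is familiar in option pricing, where \citet{Hobson} gives a proof with three coupled paths; see also \citet{LM}. Our comparison with exponentials is related to the inheritance of risk aversion by indirect utilities \citep{Xia}. In an MDP, the accumulated cost jumps and the state adds a second coordinate, so the exact principle fails. We show that the resulting error is paid once and does not accumulate over time.

Section~\ref{sec:pre} introduces the model, and Section~\ref{sec:form} formulates the outer problem. Section~\ref{sec:method} states the upper bounds. Section~\ref{sec:app} gives the lower bound and the counterexamples. All theorems and propositions are proved in Section~\ref{sec:proof}.

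\section{Preliminaries}\label{sec:pre}

\subsection{Markov Decision Process}

Consider a stationary MDP $(\mathcal S,\mathcal A,p,c)$ with Borel state and action spaces, a Borel kernel $p$, and a Borel cost $c:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$. Other bounded costs reduce to this case by an affine change. The law of $S_0$ is arbitrary. Policies are universally measurable and may use the history and independent randomness. The total cost is
\[
Y=\sum_{t=0}^{T-1}c(S_t,A_t,S_{t+1}).
\]
An \emph{$n$-period cost from $s$} is a random variable distributed as the sum of the first $n$ costs under some policy started at $s$. The following assumption is in force unless stated otherwise.

\begin{assumption}[Recovery]\label{ass}
There is $D\geq1$ with the following property. For all $n\le T$, all $s,s'\in\mathcal S$ and every $n$-period cost $Z'$ from $s'$, some $n$-period cost $Z$ from $s$ can be coupled with $Z'$ so that
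\[
\E\big[e^{|Z-Z'|/D}\,\big|\,Z'\big]\le2 .
\]
\end{assumption}

It holds in two standard settings with $D$ independent of $T$. The diameter of a finite MDP is the maximum, over pairs of states, of the minimal expected travel time \citep{JOA}.

\begin{proposition}\label{prop:ass}
Assumption~\ref{ass} holds
\begin{itemize}
\item[(1)] with $D=\max\{1,2D_0\}$, if the MDP is finite and has diameter $D_0$;
\item[(2)] with $D=2/\kappa$, if there are transition densities satisfying $p(\cdot|s,a)\geq\kappa\,p(\cdot|s',a')$ for some $\kappa>0$ and all $(s,a)$, $(s',a')$.
\end{itemize}
\end{proposition}

\subsection{Risk Measures and Scoring Functions}

We consider scores of the forecast error, $f(y,\upsilon)=\ell(y-\upsilon)$ with $\ell:\R\to\R$ convex, and transforms $h(x,\upsilon)=x+\iota\upsilon$ with $\iota\in\{0,1\}$. Thus
\[
\rho(Y)=\inf_{\upsilon\in\R}\big\{\iota\upsilon+\E[\ell(Y-\upsilon)]\big\}.
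\]
The choice $\iota=0$ includes variance, asymmetric variance and the mean absolute deviation from the median (MAD). The choice $\iota=1$ includes the corresponding mean-risk utilities and the optimized certainty equivalents of \citet{BT}. We study two cases in detail.

\begin{example}[Mean-ES]\label{ex:es}
Let $\alpha\in(0,1)$, $b_0\in[0,1)$ and $b_1=b_0+(1-b_0)/(1-\alpha)>1$. Taking $\iota=1$ and $\ell(x)=\max\{b_0x,b_1x\}$ gives $\rho(Y)=b_0\E[Y]+(1-b_0)\ES_\alpha(Y)$. Pure ES is the case $b_0=0$.
\end{example}

\begin{example}[Mean-variance]\label{ex:mv}
Let $\lambda>0$. Taking $\iota=1$ and $\ell(x)=x+\lambda x^2$ gives $\rho(Y)=\E[Y]+\lambda\Var(Y)$.
\end{example}

\section{Problem Formulation}\label{sec:form}

Write $\rho_\pi$ for the risk of $Y$ under the policy $\pi$. Define
\[
G(\upsilon)=\inf_\pi\E_\pi[\ell(Y-\upsilon)],\qquad H(\upsilon)=\iota\upsilon+G(\upsilon),\qquad H^*=\inf_\upsilon H(\upsilon)=\inf_\pi\rho_\pi .
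\]
Let $\mathscr U^*$ be the set of minimizers of $H$, and let $\Gamma(\upsilon)=H(\upsilon)-H^*$. The convex envelope $\conv G$ is the largest convex function below $G$. Its value at $\upsilon$ is the infimum of $\E[G(\upsilon+\zeta)]$ over centered random variables $\zeta$ with at most two values. Note that $H-\conv H=G-\conv G$.

We shall compare inner problems with different scores. For a continuous $g:\R\to\R$, set
\[
V^g_t(s,x)=\inf_\pi\E_\pi\Big[g\Big(x+\sum_{k=t}^{T-1}c(S_k,A_k,S_{k+1})\Big)\,\Big|\,S_t=s\Big].
\]
We use the following facts from finite-horizon dynamic programming, applied to the augmented state $(s,x)$ \citep[Propositions~7.47, 7.48, 7.50 and 8.2]{BS}. The functions $V^g_t$ are universally measurable and satisfy
\begin{equation}\label{eq:bellman}
V_T^g(s,x)=g(x),\qquad V_t^g(s,x)=\inf_{a\in\mathcal A}\int V^g_{t+1}\big(s',x+c(s,a,s')\big)\,p(\mathrm ds'|s,a).
\end{equation}
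For every $\eta>0$, some deterministic feedback policy in $(t,s,x)$ is $\eta$-optimal from every time and state. Consequently,
\[
\bar V^g(x):=\E[V_0^g(S_0,x)]=\inf_\pi\E_\pi[g(x+Y)],\qquad G(\upsilon)=\bar V^\ell(-\upsilon).
\]

\section{Methodology}\label{sec:method}

Our results concern the outer problem. The inner solver enters only through its accuracy, and we do not analyze its training.

\subsection{Part 1: Convexity of the Outer Objective}

\begin{theorem}[Hidden convexity]\label{thm:convex}
Let $\ell$ be convex and $L>0$.
\begin{itemize}
\item[(1)] If $\ell$ is $L$-Lipschitz, then $0\le G-\conv G\le2L(D+1)$ on $\R$.
\item[(2)] If $\ell\geq0$ and $\sqrt\ell$ is $L$-Lipschitz, then $0\le\sqrt G-\sqrt{\conv G}\le2L(D+1)$ on $\R$.
\end{itemize}
\end{theorem}

Part (1) covers ES, MAD and their mean-risk utilities. Part (2) covers variance and asymmetric variance, and also their mean-risk utilities after a constant is added to $\ell$.

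\begin{remark}
Some form of recovery is needed. Suppose that the first action fixes the cost of every period at either $0$ or $1$. For MAD, $G(\upsilon)=\min\{|\upsilon|,|T-\upsilon|\}$, which exceeds its convex envelope by $T/2$ at $\upsilon=T/2$.
\end{remark}

\subsection{Part 2: Location of the Optimal Auxiliary Variable}

For the rest of this section, let $T\geq D$. We consider two cases, each with a scale $R\geq\sqrt{DT}\geq D$:
\begin{itemize}
\item[(ES)] Example~\ref{ex:es}, with $R=\sqrt{DT}$;
\item[(MV)] Example~\ref{ex:mv} with $\lambda\le\Lambda/\sqrt{DT}$ for a fixed $\Lambda\geq1$, and $R=\Lambda/\lambda$.
\end{itemize}
The letter $C$ denotes a constant, at least $1$, that may change from line to line. It depends only on $(b_0,\alpha)$ in case (ES) and only on $\Lambda$ in case (MV).

\begin{theorem}[Quadratic growth]\label{thm:growth}
In both cases $\mathscr U^*$ is nonempty, and for all $\upsilon^*\in\mathscr U^*$ and $\upsilon\in\R$,
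\[
|\upsilon-\upsilon^*|\le C\Big(\Gamma(\upsilon)+\sqrt{(\Gamma(\upsilon)+D)R}\Big).
\]
\end{theorem}

If a critic approximates $H$ uniformly within $\varepsilon$, its minimizer has $\Gamma\le2\varepsilon$. That minimizer therefore lies within $C(\varepsilon+\sqrt{(\varepsilon+D)R})$ of every point of $\mathscr U^*$. In case (ES), the set $\mathscr U^*$ has diameter at most $CD^{3/4}T^{1/4}$.

\subsection{Part 3: Updating and Sampling the Auxiliary Variable}

\subsubsection{Mean-variance Case}

Alternating minimization starts from an arbitrary policy $\pi_0$. For $n\geq1$, it sets $\upsilon_n=\E_{\pi_{n-1}}[Y]$ and solves the inner problem at $\upsilon_n$. We allow any $\pi_n$ such that
\begin{equation}\label{eq:inner}
\E_{\pi_n}\big[Y+\lambda(Y-\upsilon_n)^2\big]\le H(\upsilon_n)+D .
\end{equation}

\begin{theorem}[Alternating minimization]\label{thm:alt}
In case (MV), for every $n\geq1$,
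\[
\Gamma(\upsilon_{n+1})\le\rho_{\pi_n}-H^*\le\max\Big\{CD,\ \Gamma(\upsilon_n)-C^{-1}\min\{\Gamma(\upsilon_n),R\}\Big\}.
\]
Moreover, $\rho_{\pi_n}\le H^*+CD$ for all $n\geq C(\lambda T+\log(2T))$.
\end{theorem}

\begin{remark}
The scaling $\lambda\asymp T^{-1/2}$ makes a variance of order $T$ cost as much as one standard deviation. At this scaling, the risk-neutral policy can be suboptimal by order $\sqrt T$ (Section~\ref{sec:app}), whereas the error above is bounded. The conditions of \citet[Theorem~4]{HLY} are not needed. We make no claim for fixed $\lambda$ as $T\to\infty$.
\end{remark}

\subsubsection{Expected Shortfall Case}

For ES, exact alternation can stop far from the optimum (Example~\ref{ex:stall}), so nearby values of $\upsilon$ must be sampled. The next definition describes where a search stops if it examines all values within distance $\sigma$ and accepts only improvements.

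\begin{definition}
A point $\upsilon$ is a \emph{$\sigma$-local minimizer} if $H(\upsilon)\le H(\upsilon')$ whenever $|\upsilon'-\upsilon|\le\sigma$.
\end{definition}

Suppose that $\pi$ solves the inner problem at such a point. The convex function $\upsilon'\mapsto\upsilon'+\E_\pi[\ell(Y-\upsilon')]$ lies above $H$ and touches it at $\upsilon$, so it is minimized there. Hence $\Gamma(\upsilon)=\rho_\pi-H^*$ is the excess risk of the resulting policy.

\begin{theorem}[Sampling radius]\label{thm:local}
In case (ES), every $\sigma$-local minimizer $\upsilon$ with $\sigma\geq CD$ satisfies
\[
\Gamma(\upsilon)\le C\,\frac{D^{5/2}T^{1/2}}{\sigma^2}.
\]
If $\sigma\geq CD^{3/4}T^{1/4}$, then every $\sigma$-local minimizer belongs to $\mathscr U^*$.
\end{theorem}

A radius that starts large may be decreased geometrically. Given an estimate $\hat H$, put $\sigma_n=2^{-n-1}T$ and $\upsilon_0=T/2$, and let $\upsilon_n$ minimize $\hat H$ over $\{\upsilon_{n-1},\upsilon_{n-1}\pm\sigma_n\}$. Theorem~\ref{thm:convex} makes the usual interval-shrinking argument for noisy convex functions available \citep{AFHKR,BLNR}.

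\begin{proposition}\label{prop:halve}
In case (ES), if $|\hat H-H|\le\varepsilon$ and $N=\lceil\log_2T\rceil$, then $\Gamma(\upsilon_N)\le12b_1D+8\varepsilon$.
\end{proposition}

This uses at most $2N+1$ inner problems. A grid on $[0,T]$ with spacing $D$ uses about $T/D$.

\section{Application: A Repeated Gamble}\label{sec:app}

In each of $n$ rounds, an agent either rests and pays $0$, or gambles and pays an independent $\xi\in\{-1,1\}$ with $\E[\xi]=-\epsilon$, where $0<\epsilon\le1/3$. Let $Z$ be the total payment. Risk and return are comparable when $\epsilon=\vartheta/\sqrt n$ for a constant $\vartheta$. For instance, if $\lambda=2\vartheta/\sqrt n$, always gambling minimizes the mean but has mean-variance value asymptotic to $\vartheta\sqrt n$. Always resting has value $0$.

For the ES score with a negative integer threshold, it is optimal to gamble until the accumulated payment reaches the threshold. We obtain a trap by making one such stopping rule free and charging a fee for leaving it.

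\begin{theorem}[Sharpness]\label{thm:lower}
For each $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Whenever $2\le D\le\sigma\le c_\alpha D^{3/4}T^{1/4}$, some finite MDP satisfies Assumption~\ref{ass} with constant $D$, and its $\ES_\alpha$ objective has a $\sigma$-local minimizer $\upsilon$ with
\[
\Gamma(\upsilon)\geq c_\alpha\frac{D^{5/2}T^{1/2}}{\sigma^2}.
\]
For this MDP, $\sup(H-\conv H)\geq c_\alpha D$.
\end{theorem}

In the remaining examples, there is one decision state. A round moves to a state displaying the payment $z$, at cost $(1+z)/2$, and then returns at no cost. This MDP has bounded diameter, $T=2n$ and $Y=(n+Z)/2$. We work in terms of $Z$.

\begin{example}[ES needs sampling]\label{ex:stall}
Fix $\epsilon$. At threshold $0$, always resting is optimal for $\E[Z^+]$, and every quantile of its total payment is $0$. Exact alternation can therefore stay there. Always gambling has $\ES_\alpha(Z)=-\epsilon n+O(\sqrt n)$, so the loss is of order $T$.
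\end{example}

\begin{example}[The augmented state is needed]
Let $\epsilon=\vartheta/\sqrt n$, and allow only randomized policies that depend on $(t,s)$. The payments are then independent. If the expected number of gambles is $qn$, then $Z$ has mean $-\vartheta q\sqrt n$ and variance $qn+O(1)$. The Lindeberg theorem and uniform integrability, along subsequences on which $q$ converges, give
\[
n^{-1/2}\inf\E[(x\sqrt n+Z)^+]\longrightarrow\phi(x):=\min_{0\le q\le1}\E[(x-\vartheta q+\sqrt q\,\mathcal N)^+],
\]
where $\mathcal N$ is standard normal. We have $\phi(0)=0$, and $\phi(x)<x$ for large $x$. For $x>0$, a minimizing $q$ satisfies $\sqrt q\,\E[(\mathcal N-\vartheta)^+]\le\phi(x)\le x$ and $\phi(x)\geq x-\vartheta q$. Hence $\phi'(0+)=1$, so $\phi$ is not convex. The restricted outer objective is thus at distance at least of order $\sqrt T$ from every convex function.
\end{example}

\begin{example}[The form of the score matters]
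For EVaR, the outer objective at a parameter $t>0$ is $t^{-1}(k+\log\inf_\pi\E_\pi[e^{tZ}])$, where $k=\log(1/\alpha)$. The inner infimum is $\min\{1,\E[e^{t\xi}]\}^n$. Take $\epsilon=\vartheta/\sqrt n$ with $\vartheta>\sqrt{2k}$, and put $t=z/\sqrt n$. After division by $\sqrt n$, the objective converges to
\[
k/z+\min\{0,z/2-\vartheta\}.
\]
At $z=\sqrt{2k}$, $2\vartheta$ and $4\vartheta$, the values are $\sqrt{2k}-\vartheta<0$, $k/(2\vartheta)$ and $k/(4\vartheta)$. There is a barrier of height of order $\sqrt T$, which no monotone change of parameter removes.
\end{example}

\section{Proofs}\label{sec:proof}

Throughout this section, $K=D+1\le2D$.

\begin{proof}[Proof of Proposition~\ref{prop:ass}]
We use the standard moment argument of Khasminskii. Suppose that a stopping time $\tau$ satisfies $\E[(\tau-t)^+\mid\mathcal F_t]\le D_0$ for all $t$. We have
\[
\tau^k\le k!\sum_{0\le t_1\le\dots\le t_k}\mathbf 1_{\{t_k<\tau\}}.
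\]
Successive conditioning gives $\E[\tau^k]\le k!D_0^k$, and hence $\E[e^{\tau/D}]\le2$ when $D\geq2D_0$. Let $\pi'$ be the policy that generates $Z'$.

(1) From $s$, follow a stationary policy that minimizes the expected hitting time $\tau$ of $s'$, and then run $\pi'$. Let $Z$ be the cost of the first $n$ periods, and $Z'$ the cost of the $n$ periods after $\tau$. Then $|Z-Z'|\le\tau$, and $Z'$ is independent of $\tau$.

(2) Draw the first action $A'$ of $\pi'$. From $s$, repeat a fixed action $a$, and accept $S_{t+1}$ with probability $\kappa\,p(S_{t+1}|s',A')/p(S_{t+1}|S_t,a)$. The first accepted time $\tau$ is geometric with mean $1/\kappa$ and is independent of $(A',S_\tau)$. Given $A'$, the state $S_\tau$ has density $p(\cdot|s',A')$. Continue as $\pi'$ would after the history $(s',A',S_\tau)$. Let $Z$ be the cost of the first $n$ periods, and let $Z'$ be $c(s',A',S_\tau)$ plus the next $n-1$ costs. Again $|Z-Z'|\le\tau$, and $Z'$ is independent of $\tau$.
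\end{proof}

Two lemmas prepare the proof of Theorem~\ref{thm:convex}. We repeatedly use the identity $V_t^{kg+k'}=kV_t^g+k'$ for constants $k>0$ and $k'$.

\begin{lemma}\label{lem:osc}
Let $0\le t\le T$, $s,s'\in\mathcal S$ and $|x-x'|\le1$. Put $v=V^g_t(s,x)$ and $v'=V^g_t(s',x')$.
\begin{itemize}
\item[(1)] If $g$ is $L$-Lipschitz, then $v'\le v+LK$.
\item[(2)] If $g\geq0$ and $\sqrt g$ is $L$-Lipschitz, then $v'\le(1+\omega)v+(1+1/\omega)L^2K^2$ for every $\omega>0$.
\item[(3)] If $g(z)=e^{\theta z}$ with $0<\theta\le1/D$, then $v'\le e^{\theta K}v$.
\end{itemize}
\end{lemma}

\begin{proof}
Take any $(T-t)$-period cost $Z$ from $s$. Assumption~\ref{ass}, with the states interchanged, gives a cost $Z'$ from $s'$ with $\E[e^{|Z'-Z|/D}\mid Z]\le2$. Since $z^2\le e^z-1$ for $z\geq0$, we have $\|(x'+Z')-(x+Z)\|_2\le K$. Taking the infimum over $Z$ proves (1). Minkowski's inequality similarly gives $\sqrt{v'}\le\sqrt v+LK$, which implies (2). For (3), Jensen's inequality gives $\E[e^{\theta|Z'-Z|}\mid Z]\le2^{\theta D}\le e^{\theta D}$.
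\end{proof}

\begin{lemma}[Non-crossing]\label{lem:cross}
Let $\ell,g,\hat g$ be continuous. Suppose that, for all $0\le t\le T$, $s,s'\in\mathcal S$ and $|x-x'|\le1$,
\begin{equation}\label{eq:sep}
V_t^\ell(s,x)<V_t^g(s,x)\quad\Longrightarrow\quad V_t^\ell(s',x')\le V_t^{\hat g}(s',x').
\end{equation}
Call $x$ \emph{low} if $\bar V^\ell(x)<\bar V^g(x)$, and \emph{high} if $\bar V^\ell(x)>\bar V^{\hat g}(x)$. If $x_1<\dots<x_k$ alternate between low and high, then there are $z_1<\dots<z_k$ such that $\ell(z_i)<g(z_i)$ when $x_i$ is low, and $\ell(z_i)\geq g(z_i)$ when $x_i$ is high.
\end{lemma}

\begin{proof}
Call $(t,s,x)$ low if $V_t^\ell(s,x)<V_t^g(s,x)$, and high if $V_t^\ell(s,x)>V_t^{\hat g}(s,x)$. Since $\bar V$ is an average over $S_0$, each $x_i$ has a state $s_i$ for which $(0,s_i,x_i)$ is of the same type as $x_i$.

Let $(t,s,x)$ be low with $t<T$. By \eqref{eq:bellman}, some action $a$ satisfies
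\[
\int V^\ell_{t+1}\big(s',x+c(s,a,s')\big)\,p(\mathrm ds'|s,a)<V_t^g(s,x)\le\int V^g_{t+1}\big(s',x+c(s,a,s')\big)\,p(\mathrm ds'|s,a).
\]
Hence some successor $(t+1,s',x+c(s,a,s'))$ is low. In the same way, a high triple has a high successor, obtained from a nearly optimal action for $\hat g$.

We thus obtain $k$ deterministic paths $(t,s_i(t),x_i(t))$, each of constant type, whose last coordinates have increments in $[0,1]$. By \eqref{eq:sep}, the gap $x_{i+1}(t)-x_i(t)$ never lies in $[-1,1]$. It starts positive and changes by at most $1$ in each period, so it stays positive. Put $z_i=x_i(T)$. A high triple is not low, again by \eqref{eq:sep}, and this gives the stated inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
It suffices to prove the bounds for $V=\bar V^\ell$. Fix $x_1<x_2<x_3$ and $\eta>0$. Let $\chi$ be the affine function that agrees with $V$ at $x_1$ and $x_3$, and let $q$ be its slope. If $g$ is affine, then $\bar V^g$ is affine with the same slope. Choose such a $g$ with $\bar V^g=\chi+\eta$, so that $x_1$ and $x_3$ are low. For any $\hat g$ satisfying \eqref{eq:sep}, we then have
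\begin{equation}\label{eq:nothigh}
V(x_2)\le\bar V^{\hat g}(x_2).
\end{equation}
Otherwise, Lemma~\ref{lem:cross} would make the convex function $\ell-g$ negative at two points and nonnegative at a point between them.

(1) Since $V$ is $L$-Lipschitz, $|q|\le L$. Lemma~\ref{lem:osc}(1), applied to $\ell$ and to $g$, shows that $\hat g=g+2LK$ satisfies \eqref{eq:sep}. Thus $V(x_2)\le\chi(x_2)+\eta+2LK$. Let $\eta\downarrow0$ and take the infimum over $x_1$ and $x_3$.

(2) Minkowski's inequality shows that $\sqrt V$ is $L$-Lipschitz. So is $\sqrt{\conv V}$, being an infimum of functions $x\mapsto\|\sqrt{V(x+\zeta)}\|_2$. Put $r=\sqrt{\conv V(x_2)}$ and suppose that $\sqrt{V(x_2)}>r+2LK$. For $0<\eta\le L^2$, choose $x_1<x_2<x_3$ with $\chi(x_2)\le r^2+\eta$.

Let $x_j$ be the endpoint at which $V$ is smaller. Then $\sqrt{V(x_j)}\le r+L$, so $|x_j-x_2|\geq1$. Using $r^2-z^2\le2r(r-z)$ with $z=\sqrt{\conv V(x_j)}$, we obtain
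\[
|q|=\frac{\chi(x_2)-V(x_j)}{|x_2-x_j|}\le\frac{r^2+\eta-\conv V(x_j)}{|x_2-x_j|}\le2Lr+\eta .
\]
By Lemma~\ref{lem:osc}(1) and (2), the function $\hat g=(1+\omega)(g+|q|K)+(1+1/\omega)L^2K^2$ satisfies \eqref{eq:sep}. Apply \eqref{eq:nothigh} and let $\eta\downarrow0$ to get
\[
V(x_2)\le(1+\omega)(r+LK)^2+(1+1/\omega)L^2K^2 .
\]
For $\omega=LK/(r+LK)$, the right side is $(r+2LK)^2$, a contradiction.
\end{proof}

For Theorem~\ref{thm:growth}, we need the scale of fluctuations and a lower bound on curvature. Put $m=\inf_\pi\E_\pi[Y]$ and $m^+=\sup_\pi\E_\pi[Y]$.

\begin{lemma}\label{lem:var}
There are policies with $\Var(Y)\le DT$ whose means are arbitrarily close to $m$. The same holds for $m^+$.
\end{lemma}

\begin{proof}
Take a policy that is $\eta$-optimal for the mean from every time and state, with $\eta\le1/2$. By Lemma~\ref{lem:osc}(1) with $g(z)=z$ and $x'=x+1$, the optimal expected remaining costs from any two states differ by at most $D$. Write $c_t$ for the cost of period $t$. The conditional expectation of $\sum_{k>t}c_k$, given the history up to $S_{t+1}$, therefore lies in a fixed interval of length $D+\eta$. Its covariance with $c_t\in[0,1]$ is at most $(D+\eta)/4$. Hence
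\[
\Var(Y)=\sum_t\Var(c_t)+2\sum_t\mathrm{Cov}\Big(c_t,\sum_{k>t}c_k\Big)\le T\Big(\frac14+\frac{D+\eta}2\Big)\le DT .
\]
For $m^+$, replace $c$ by $1-c$.
\end{proof}

In cases (ES) and (MV), define
\[
W(u)=\bar V^\ell(u-m),\qquad F(u)=W(u)-u=H(m-u)-m .
\]
Let $\gamma=\min\{1-b_0,b_1-1\}$ and $B=b_1$ in case (ES). Let $\gamma=1$ and $B=\Lambda$ in case (MV). Then $0<\gamma\le1$ and
\begin{equation}\label{eq:bounds}
\gamma|u|-R\le F(u)\le B\big(R+|u|+u^2/R\big).
\end{equation}
Indeed, in case (ES), Jensen's inequality and Lemma~\ref{lem:var} give $\ell(u)\le W(u)\le\ell(u)+b_1R$. In case (MV), they give
\[
|u|-\frac1{4\lambda}\le\inf_{z\geq0}\{z+\lambda(u+z)^2\}\le F(u)\le\lambda(u^2+DT).
\]
The function $F$ is locally Lipschitz, so \eqref{eq:bounds} shows that it has a minimizer.

\begin{lemma}[Curvature]\label{lem:curv}
Let $u^*$ minimize $F$, and let $u\neq u^*$. Put $d=|u-u^*|$ and $\Gamma=F(u)-F(u^*)$, and suppose that $\Gamma\le\gamma d/2$. If $u'$ lies between $u$ and $u^*$, at distance $r\in(0,d)$ from $u$, then
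\begin{equation}\label{eq:curv}
F(u')\le F(u)-\frac rd\,\Gamma-\frac{r(d-r)}{CR}+CD .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: an exponential through two points.} We have $F(u^*)\le F(0)\le BR$. By \eqref{eq:bounds}, $|u^*|\le(B+1)R/\gamma$ and $\gamma|u|-R\le BR+\gamma(|u|+|u^*|)/2$. Hence $|u|,|u^*|\le N_0R$ with $N_0=3(B+1)/\gamma$. Put
\[
N=3(B+3+N_0)/\gamma,\qquad J=[-NR,NR],\qquad\theta=\gamma/(20NR).
\]
The chord of $W$ between $u$ and $u^*$ has a slope $q$ with $|q-1|\le\gamma/2$. Hence there is a function $Q(z)=k_1e^{\theta z}+k_2$, with $k_1>0$, that equals $W+1$ at $u$ and $u^*$. By the mean value theorem, $e^{-\gamma/10}\le Q'/q\le e^{\gamma/10}$ on $J$. As $q\le3/2$ and $e^{\gamma/10}-1\le\gamma/9$, it follows that on $J$,
\begin{equation}\label{eq:Q}
|Q'-1|\le2\gamma/3,\qquad Q''=\theta Q'\geq\theta/3,\qquad|Q|\le CR .
\end{equation}
At $z=\pm NR$, this gives $Q(z)-z\le F(u^*)+1+\frac{2\gamma}3(N+N_0)R$, while $F(z)\geq(\gamma N-1)R$. By the choice of $N$,
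\begin{equation}\label{eq:ends}
W(\pm NR)\geq Q(\pm NR)+R .
\end{equation}

\textbf{Step 2: the separation condition.} For $|x-x'|\le1$, we have
\[
V_t^\ell(s',x')\le(1+\omega)V^\ell_t(s,x)+e_0,\qquad\text{where }0\le\omega\le CD/R,\quad0\le e_0\le CD .
\]
In case (ES), take $\omega=0$ and $e_0=b_1K$. In case (MV), apply Lemma~\ref{lem:osc}(2) to $\ell+1/(4\lambda)$ with $L=\sqrt\lambda$ and $\omega=\lambda K$, which gives $e_0=5K/4+\lambda K^2$.

Choose $g(z)=k_3e^{\theta z}+k_2$, with $k_3>0$, such that $\bar V^g(z-m)=Q(z)$. Since $\theta K\le1$, Lemma~\ref{lem:osc}(3) shows that \eqref{eq:sep} holds for
\[
\hat g=(1+\omega)\big(e^{\theta K}(g-k_2)+k_2\big)+e_0 .
\]
Put $\hat Q(z)=\bar V^{\hat g}(z-m)$. By \eqref{eq:Q}, there is a constant $C_1$ such that
\[
\hat Q-Q=\omega Q+(1+\omega)\frac{e^{\theta K}-1}{\theta}\,Q'+e_0\le C_1D\quad\text{on }J .
\]
If $C_1D\geq R$, then \eqref{eq:curv} follows from \eqref{eq:bounds}, because all its other terms are $O(R)$. So assume that $C_1D<R$.

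\textbf{Step 3: a forbidden sign pattern.} Up to the shift by $m$, the points $u$ and $u^*$ are low, and the points $\pm NR$ are high by \eqref{eq:ends}. Suppose that $u'$ is also high. Lemma~\ref{lem:cross} gives $z_1<\dots<z_5$ such that $\ell-g$ is nonnegative at $z_1,z_3,z_5$ and negative at $z_2,z_4$.

In case (ES), $\ell-g$ is concave on $(-\infty,0]$ and on $[0,\infty)$. One of these half-lines contains $z_1,z_2,z_3$ or $z_3,z_4,z_5$, a contradiction. In case (MV), the third divided difference of $\ell-g$ at $z_2,\dots,z_5$ is positive, while $(\ell-g)'''<0$. This is again a contradiction.

Therefore $W(u')\le\hat Q(u')\le Q(u')+C_1D$. By \eqref{eq:Q}, $Q(u')$ lies at least $\theta r(d-r)/6$ below the chord of $Q$ between $u$ and $u^*$. That chord is the chord of $W$ plus $1$, and \eqref{eq:curv} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Put $d=|\upsilon-\upsilon^*|$ and $\Gamma=\Gamma(\upsilon)$. If $\Gamma\geq\gamma d/2$, the bound is immediate. Otherwise, apply Lemma~\ref{lem:curv} to $u=m-\upsilon$ and $u^*=m-\upsilon^*$ with $r=d/2$. Since $F(u')\geq F(u^*)$, we get $d^2/(4CR)\le\Gamma/2+CD$.
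\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
All iterates lie in $[m,m^+]$. By Lemma~\ref{lem:var}, $H(\upsilon)\le\upsilon+\lambda DT$ at both endpoints. Consider
\[
\tilde G(\upsilon):=H(\upsilon)-\upsilon+\frac1{4\lambda}=\inf_\pi\E_\pi\Big[\lambda\Big(Y-\upsilon+\frac1{2\lambda}\Big)^2\Big].
\]
It satisfies $\lambda\conv\tilde G\le\Lambda^2+1$ on $[m,m^+]$. Theorem~\ref{thm:convex}(2), with $L=\sqrt\lambda$, gives
\begin{equation}\label{eq:mvconv}
H-\conv H\le4K\sqrt{\Lambda^2+1}+4\lambda K^2\le CD\quad\text{on }[m,m^+].
\end{equation}
Since $H^*\geq m$, we also have $\Gamma\le T+\lambda DT+CD\le CT$ on this interval.

Fix $n$, and put $\Gamma=\Gamma(\upsilon_n)$, $\Delta=|\upsilon_{n+1}-\upsilon_n|$ and $\mu=\min\{\Gamma,R\}$. The bias-variance identity and \eqref{eq:inner} give
\begin{equation}\label{eq:step}
\rho_{\pi_n}+\lambda\Delta^2\le H(\upsilon_n)+D,\qquad H(\upsilon')\le\rho_{\pi_n}+\lambda(\upsilon'-\upsilon_{n+1})^2\quad(\upsilon'\in\R).
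\end{equation}
Taking $\upsilon'=\upsilon_{n+1}$ proves the first inequality of the theorem. We claim that, for some constant $C_2$,
\begin{equation}\label{eq:progress}
\mu\le C_2(D+\lambda\Delta^2).
\end{equation}

We may assume that $\mu\geq D$. Fix $\upsilon^*\in\mathscr U^*$, and put $d=|\upsilon_n-\upsilon^*|$ and $r=\sqrt{DR}$. Let $\upsilon'$ be at distance $r$ from $\upsilon_n$, on the side opposite to $\upsilon^*$. By \eqref{eq:step} and \eqref{eq:mvconv},
\[
H(\upsilon')\le H(\upsilon_n)+D+2\lambda\Delta r+\lambda r^2,\qquad H(\upsilon_n)-CD\le\frac{rH^*+dH(\upsilon')}{d+r}.
\]
Since $\lambda r^2=\Lambda D$, these inequalities yield
\[
\Gamma\le C\big(D+d\sqrt{D/R}+\lambda\Delta d\big).
\]
Theorem~\ref{thm:growth} gives $d\le C\Gamma\sqrt{R/\mu}$. Substitute this bound, divide by $\Gamma$, and use $\lambda R=\Lambda$. We obtain $1\le C(\sqrt{D/\mu}+\sqrt{\lambda\Delta^2/\mu})$, which proves \eqref{eq:progress}.

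By \eqref{eq:step} and \eqref{eq:progress},
\[
\rho_{\pi_n}-H^*\le\Gamma+2D-\mu/C_2 .
\]
If $\mu\geq4C_2D$, the right side is at most $\Gamma-\mu/(2C_2)$. Otherwise, either $\Gamma<4C_2D$, or $R<4C_2D$ and $\Gamma\le CT\le CR^2/D\le CD$. In both subcases, the right side is at most $CD$. This proves the recursion.

The gap starts below $CT$. Until it is at most $CD$, it falls by $R/C$ per step while above $R$, and by a fixed factor per step afterwards. This takes at most $C(T/R+\log(2T))$ steps, and the recursion keeps the gap below $CD$ from then on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\sigma\geq8b_1D/\gamma$, and let $\upsilon\notin\mathscr U^*$ be a $\sigma$-local minimizer. Fix $\upsilon^*\in\mathscr U^*$, and put $\Gamma=\Gamma(\upsilon)$ and $d=|\upsilon-\upsilon^*|$. Then $d>\sigma$. Apply Theorem~\ref{thm:convex}(1) at the point at distance $\sigma$ from $\upsilon$ towards $\upsilon^*$. This gives $\Gamma\sigma/d\le4b_1D$, so $\Gamma\le\gamma d/2$.

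Lemma~\ref{lem:curv} with $r=\sigma/2$, together with local minimality, now gives
\[
\frac{\Gamma\sigma}{2d}+\frac{\sigma d}{4CR}\le CD .
\]
Thus $\sigma^2<\sigma d\le CDR$ and $\Gamma\le CDd/\sigma\le CD^2R/\sigma^2$. Both assertions follow from $R=\sqrt{DT}\geq D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halve}]
The function $H$ is $b_1$-Lipschitz, decreasing on $(-\infty,0]$ and increasing on $[T,\infty)$. Fix a minimizer $\upsilon^*\in[0,T]$. If $|\upsilon_N-\upsilon^*|\le\sigma_N$, then $\Gamma(\upsilon_N)\le b_1/2$.

Otherwise, let $n\geq1$ be the first index with $|\upsilon_n-\upsilon^*|>\sigma_n$. Since $|\upsilon_{n-1}-\upsilon^*|\le2\sigma_n$, we have $|\upsilon_n-\upsilon^*|\le3\sigma_n$. For the same reason, the point $\upsilon'$ at distance $\sigma_n$ from $\upsilon_n$ towards $\upsilon^*$ was one of the three candidates. By Theorem~\ref{thm:convex}(1),
\[
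H(\upsilon_n)-2\varepsilon\le H(\upsilon')\le H(\upsilon_n)-\Gamma(\upsilon_n)/3+4b_1D .
\]
Hence $\Gamma(\upsilon_n)\le12b_1D+6\varepsilon$. Finally, $\hat H(\upsilon_N)\le\hat H(\upsilon_n)$ gives $\Gamma(\upsilon_N)\le\Gamma(\upsilon_n)+2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For positive integers $n$ and $r$, to be chosen in Step 4, put
\[
\beta=1-\alpha,\qquad\vartheta=2/\beta,\qquad\epsilon=\vartheta/\sqrt n,\qquad\kappa=\tfrac12e^{-6\vartheta^2},\qquad\eta=\alpha\kappa/r .
\]
We assume that
\begin{equation}\label{eq:eta}
\eta^2\geq48\epsilon,
\end{equation}
which implies $\epsilon\le1/48$.

\textbf{Step 1: the repeated gamble.} For an integer $k$, let $v_i(k)$ be the minimum of $\E[(k+Z)^+]$ with $i$ rounds. It is $0$ for $k\le0$. Let $X_i=\xi_1+\dots+\xi_i$, and let $\tau_k$ be the hitting time of $-k$. For $k\geq0$,
\[
v_i(k)=\E[k+X_{i\wedge\tau_k}].
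\]
Indeed, the right side is nonincreasing in $i$, because $X$ is a supermartingale. It vanishes at $k=0$ and satisfies
\begin{equation}\label{eq:gamble}
v_{i+1}(k)=\E[v_i(k+\xi)]\qquad(k\geq1).
\end{equation}
It therefore solves the Bellman equation.

For $k\geq0$, put $d_i(k)=v_i(k+1)-v_i(k)$. Let $\psi(i)=v_i(1)$ for $i\geq0$, and $\psi(i)=1$ for $i<0$. The strong Markov property gives $d_i(k)=\E[\psi(i-\tau_k)]$. Since $\psi$ is nonincreasing, $d_i(k)$ is nondecreasing in $k$ and nonincreasing in $i$. It is at most $1$, and equals $1$ for $k\geq i$. From \eqref{eq:gamble} and $v_{n+1}\le v_n$, we get
\begin{equation}\label{eq:ratio}
d_n(k)\le\frac{1+\epsilon}{1-\epsilon}\,d_n(k-1)\le(1+3\epsilon)\,d_n(k-1)\qquad(k\geq1).
\end{equation}

We claim that $\kappa\le d_n(0)\le\beta/2$. For $k=\lfloor\epsilon n\rfloor\geq\epsilon n/2$, always gambling gives $v_n(k)\le\E[(X_n+\epsilon n)^+]\le\sqrt n/2$. Thus $d_n(0)\le v_n(k)/k\le\beta/2$. For $k=\lceil2\epsilon n\rceil$, we have $v_n(k)\geq k-\epsilon n\geq k/2$. Thus $1/2\le d_n(k-1)\le e^{6\vartheta^2}d_n(0)$ by \eqref{eq:ratio}. This proves the claim, and so $d_i(k)\geq\kappa$ for all $i\le n$ and $k\geq0$.

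Let $k_0$ be the least $k\geq0$ with $d_n(k)\geq\beta-\eta$. Since $\eta<\beta/2$, we have $k_0\geq1$. Put $I=\lfloor\eta/(6\epsilon)\rfloor$. By \eqref{eq:eta} and \eqref{eq:ratio},
\begin{equation}\label{eq:slope}
\eta I\geq\frac{\eta^2}{12\epsilon}\geq4,\qquad d_n(k_0+j)\le\beta-\eta/2\quad(0\le j<I).
\end{equation}

\textbf{Step 2: a default rule and a fee.} Modify the game as follows. The agent begins under a default rule, which gambles until the accumulated payment is $-k_0$ and then rests. At the start of any round, the agent may pay a single fee of $1$ and take control for good. Let $w(x)$ be the minimum of $\E[(x+Z)^+]$ over $n$ rounds, where $Z$ now includes the fee. At integers, $v_n\le w\le v_n+1$, and $w(k_0)=v_n(k_0)$. We show that
\begin{equation}\label{eq:dip}
w(k_0+j)\geq v_n(k_0+j)+\alpha\kappa\qquad(j=1,2,\dots).
\end{equation}

Fix $j$ and take $x=k_0+j$. Let $w_i(z)$ be the optimal value when $i\le n$ rounds remain, the default rule is still in force, and the accumulated payment is $z-k_0$ with $z\geq0$. We prove by induction on $i$ that
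\[
w_i(z)\geq v_i(z+j)+\kappa\big(1-d_i(z)\big).
\]
Equality holds for $i=0$. Let $i\geq1$ and $z\geq1$. Taking control gives $v_i(z+j+1)\geq v_i(z+j)+\kappa$. Continuing gives $\E[w_{i-1}(z+\xi)]$, and the bound follows by induction, since both $v$ and $d$ satisfy \eqref{eq:gamble}.

If $z=0$, the default rule rests. Taking control with $i'\le i$ rounds left gives $v_{i'}(j+1)\geq v_i(j+1)\geq v_i(j)+\kappa$. Never taking control gives $j$, and
\[
j-v_i(j)=\sum_{k=0}^{j-1}\big(1-d_i(k)\big)\geq1-d_i(0).
\]
This completes the induction. Since $1-d_n(k_0)\geq\alpha$ by \eqref{eq:slope}, we obtain \eqref{eq:dip}.

\textbf{Step 3: the local minimizer.} Put $\Phi(x)=w(x)-\beta x$. The increments of $v_n$ to the left of $k_0$ are below $\beta$, so $\Phi(k)\geq\Phi(k_0)$ for integers $k\le k_0$. For integers $1\le j\le r$, \eqref{eq:dip} gives
\[
\Phi(k_0+j)\geq\Phi(k_0)-\eta j+\alpha\kappa\geq\Phi(k_0).
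\]
As $Z$ is integer-valued, $\Phi$ is an infimum of affine functions between consecutive integers, and is concave there. Hence $k_0$ minimizes $\Phi$ on $(-\infty,k_0+r]$. On the other hand, \eqref{eq:slope} gives
\begin{equation}\label{eq:gap}
\Phi(k_0)-\Phi(k_0+I)\geq\frac{\eta I}2-1\geq\frac{\eta I}4\geq\frac{\eta^2}{48\epsilon}.
\end{equation}
In particular, $I>r$. Comparison with the chord from $k_0$ to $k_0+I$ shows that $\Phi-\conv\Phi\geq\eta r/4=\alpha\kappa/4$ at $k_0+r$.

\textbf{Step 4: the MDP.} Take $c_\alpha\le1$, so that $T\geq D$. Put
\[
M=\lfloor D/2\rfloor\geq D/4,\qquad n=\lfloor T/M\rfloor\geq T/D,\qquad r=\lceil3\sigma/M\rceil\le13\sigma/D .
\]
Then
\begin{equation}\label{eq:scale}
\frac{\eta^2}{48\epsilon}=\frac{\alpha^2\kappa^2\sqrt n}{48\vartheta r^2}\geq\frac{\alpha^2\kappa^2}{48\cdot169\,\vartheta}\cdot\frac{D^{3/2}T^{1/2}}{\sigma^2},
\end{equation}
so \eqref{eq:eta} holds if $c_\alpha$ is small enough.

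Let each round last $M$ periods. A round with payment $z\in\{-1,0,1,2\}$, fee included, costs $(1+z)/3$ in each of its periods. The state records the position in the round, the current payment, and either the counter of the default rule or the fact that control has been taken. Capping the counter at a level that cannot be reached from the initial state makes the MDP finite. The first $T-Mn$ periods form the end of a round with payment $0$. Thus $Y=(T+MZ)/3$, and
\[
H\Big(\frac{T-Mx}3\Big)=\frac T3+\frac M{3\beta}\,\Phi(x).
\]
Since $Mr/3\geq\sigma$, the point $(T-Mk_0)/3$ is a $\sigma$-local minimizer. The two lower bounds follow from Step 3 and \eqref{eq:scale}.

It remains to verify Assumption~\ref{ass}. Fix two states $s,s'$ and a policy from $s'$. From $s$, finish the current round and take control if necessary. Then play the rounds that a simulated copy from $s'$ plays after finishing its own current round, using the same coins. Extend the simulated policy arbitrarily past its horizon. Apart from fees, the two cost sequences share all but fewer than $M$ terms each. Fees add between $0$ and $M/3$ to each total. The totals therefore differ by at most $4M/3\le2D/3<D\log2$, as required.
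\end{proof}

\end{document}
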